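# The likelihood ratio test of no association in a binary-response model based on support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing the exponentiated hinge loss of the support vector machine (SVM) yields a binary-response regression model whose log-odds has kinks. We study the null behavior of its likelihood ratio test of no association, with $d$ covariates and $n$ observations, where $d\to\infty$, $d/n\to0$, and both class proportions are bounded away from zero. For normal covariates, we find the limit of the statistic divided by $d$. When a class proportion is within $O(\sqrt{d/n})$ of $1/(1+e^2)$, the limit exceeds one, and is given explicitly through a spherical spin glass with full replica symmetry breaking. The chi-square test then rejects a true null hypothesis with probability tending to one, however slowly $d$ grows. It also does so for independent sub-Gaussian covariates. For normal covariates and $d=O(n^b)$ with $b<2/3$, we determine the asymptotic level of the test, and hence a necessary and sufficient condition for its validity.

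## 1 Introduction

Let $(X_i,Y_i)$, $i\in[n]$, be pairs of covariates in $\mathbb R^d$ and responses in $\{-1,1\}$. Write $\tilde x^\top=(1,x^\top)$, $\theta^\top=(\alpha,\beta^\top)$ and $[t]_+=\max\{t,0\}$. The SVM of Cortes and Vapnik (1995) minimizes a penalized sum of hinge losses, and Polson and Scott (2011) treated this sum as an unnormalized negative log-likelihood. Nguyen and Fryer (2020) restored the normalization and studied the maximum likelihood estimator (MLE) for

$$
f(y|x;\theta)=\frac{\exp(-[1-y\tilde x^\top\theta]_+)}{\exp(-[1-\tilde x^\top\theta]_+)+\exp(-[1+\tilde x^\top\theta]_+)},\qquad l_n(\theta)=\frac1n\sum_{i=1}^n\log f(Y_i|X_i;\theta).\tag{1}
$$

They obtained asymptotic normality by assuming smoothness near the true parameter.

The log-odds of (1) is $g(\tilde x^\top\theta)$, where $g(t)=[1+t]_+-[1-t]_+$ has slope 2 on $(-1,1)$ and slope 1 outside it. If $\beta=0$, all observations share one linear predictor, so all of them can sit at a kink together. This happens when either class has probability $1/(1+e^2)\approx0.119$. Since $\beta=0$ is a routinely tested hypothesis, we ask when

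$$
\Lambda_n=2n\Big\{\sup_\theta l_n(\theta)-\sup_{\theta:\,\beta=0}l_n(\theta)\Big\}
$$

may be referred to the $\chi^2_d$ distribution, as in Wilks (1938), and what happens otherwise.

We condition on the responses, write $p_n$ for the proportion that equal 1, and use the following assumptions.

- **A1.** The covariates are independent of the responses, $p_n$ is bounded away from 0 and 1, $d\to\infty$, and $d/n\to0$.
- **A2.** The $X_i$ are independent and identically distributed (IID) normal vectors with nonsingular covariance.
- **A2′.** The $X_i$ are IID, with independent coordinates of mean 0, variance 1, and uniformly bounded sub-Gaussian norms.

The answer depends on the standardized distance to the kink,

$$
\tau_n=\sqrt{\frac{np_n(1-p_n)}{d}}\,\big(|\lambda_n|-2\big),\qquad \lambda_n=\log\frac{p_n}{1-p_n}.
$$

Put $s=1$ if $\tau_n\ge0$, and $s=2$ otherwise. Let $G$ be standard normal with distribution function $\Phi$, and let $\phi(t)=\min\{t,2t\}$. For $a\in\mathbb R$, define

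$$
k_a(q)=\frac{e^{-a^2/(1+q)}}{2\pi\sqrt{1-q^2}},\qquad \mathcal E(a)=q_a\sqrt{k_a(q_a)}+\int_{q_a}^1\sqrt{k_a(q)}\,dq,
$$

where $q_a\in(0,1)$ is the unique root of $qk_a(q)=(1+\Phi(-a))^2+\int_0^qk_a$. Finally, set

$$
\gamma(\tau)=\sup_{a\in\mathbb R,\ r>0}\Big\{2r\mathcal E(a)-\mathbb E\big[(r\phi(a+G)-\tau)^2\big]\Big\}.\tag{2}
$$

We prove that, under A1 and A2,

$$
\Lambda_n/d\overset{\mathrm p}{\longrightarrow}\gamma(\tau)>1\qquad\text{whenever }\tau_n\to\tau\in\mathbb R,
$$

and that the lower bound persists under A2′. Under A1, A2 and $d=O(n^b)$ with $b<2/3$, we further prove that the $\chi^2_d$ test has the correct asymptotic level if and only if $\tau_n^2-\log d+\log\log d\to\infty$.

In smooth models, known failures of Wilks' theorem require the dimension to be large relative to $n$. Portnoy (1988) justified the chi-square approximation in regular exponential families when $d^{3/2}/n\to0$, and Chardon et al. (2026, Sec. 4.3) study this boundary for logistic regression. Sur et al. (2019) found an inflation factor for tests of finitely many logistic coefficients when $d/n$ has a positive limit. Their factor tends to one as that limit tends to zero, whereas (2) is present at arbitrarily small $d/n$.

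Nonstandard likelihood ratio limits in fixed dimension are treated by Chernoff (1954) and Drton (2009). Replica symmetry breaking in empirical risk minimization is studied by Montanari and Zhou (2026), for $d$ proportional to $n$. To our knowledge, no earlier result gives the limit (2) or the above criterion.

Section 2 derives the asymptotics of $\Lambda_n$. Section 3 applies them to testing and to model comparison, and Section 4 contains some remarks.

## 2 The likelihood ratio statistic

Assumption A1 is in force throughout, and $c,C$ denote positive constants that do not depend on $n$. Since $\Lambda_n$ is affine invariant, we take $X_i\sim N(0,I)$ under A2. By exchanging the classes, we take $\lambda_n\ge0$.

### 2.1 Local parameterization

Let $\kappa=\sqrt{d/n}$, $\delta=\kappa/\sqrt{p_n(1-p_n)}$ and $\varepsilon_i=(\mathbf 1\{Y_i=1\}-p_n)/\sqrt{p_n(1-p_n)}$. The $\varepsilon_i$ are bounded, $\sum_i\varepsilon_i=0$, and $\sum_i\varepsilon_i^2=n$.

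The MLE under $\beta=0$ has intercept $\alpha_n=g^{-1}(\lambda_n)=1+\delta\tau_n/s$. With $\theta=(\alpha_n,0)+\delta u/s$, the log-odds becomes $\lambda_n+\delta\psi(\tilde x^\top u)$, where

$$
\psi(t)=t+\omega(t),\qquad \omega(t)=s^{-1}\big([-t-t_*]_+-[\mp t-|\tau_n|]_+\big).\tag{3}
$$

The upper sign applies when $\tau_n\ge0$, and $t_*=s(1+\alpha_n)/\delta\ge\max\{|\tau_n|,2/\delta\}$. Note that $\psi(0)=0$, $1/2\le\psi'\le2$ and $|\omega'|\le1$.

Substitution in the Bernoulli likelihood gives the identity $\Lambda_n/d=\sup_uM(u)$, where $M=2W-Q$,

$$
W(u)=\frac1{\sqrt{nd}}\sum_i\varepsilon_i\psi(\tilde X_i^\top u),\qquad Q(u)=\frac1n\sum_iD\big(\psi(\tilde X_i^\top u)\big),
$$

and $D(t)=2\kappa^{-2}\{\log(1-p_n+p_ne^{\delta t})-p_n\delta t\}$. We have $D(0)=D'(0)=0$, $D''(0)=2$, and

$$
|D^{(j)}|\le C\kappa^{j-2}\quad(j=2,3,4),\qquad D(t)\ge c\min\{t^2,|t|/\kappa\}.\tag{4}
$$

With $\hat u=(nd)^{-1/2}\sum_i\varepsilon_i\tilde X_i$, we may write $W(u)=\hat u^\top u+W_\omega(u)$, where $W_\omega$ has $\omega$ in place of $\psi$.

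We use one standard maximal inequality repeatedly. Let $F_i(u)$ be independent continuous processes, indexed by a subset of a ball of fixed radius in dimension at most $4d$. Write $\|\cdot\|_{\rm se}$ for the sub-exponential norm. Suppose that, for some $0<\sigma\le1\le A$,

$$
\|F_i(u)\|_{\rm se}\le C,\qquad \|F_i(u)\|_{L^2}\le C\sigma,\qquad \|F_i(u)-F_i(u')\|_{\rm se}\le CA\|u-u'\|.
$$

Then, with $L=1+\log(A/\sigma)$,

$$
\mathbb E\sup_u\Big|\frac1{\sqrt{nd}}\sum_i\{F_i(u)-\mathbb EF_i(u)\}\Big|\le C\big(\sigma\sqrt L+\kappa L^2\big).\tag{5}
$$

Indeed, splitting at $|F_i|=CL$ gives $\mathbb E|F_i(u)|^j\le Cj!\,\sigma^2(CL)^{j-2}$ for $j\ge2$. Bernstein's inequality then yields (5) on a $(\sigma/A)$-net, which has at most $e^{CdL}$ points. Chaining through nets of mesh $2^{-j}\sigma/A$ adds at most $C\sum_j2^{-j}\sigma\{\sqrt{L+j}+\kappa(L+j)\}$, which proves (5).

Under A2 or A2′, $\tilde X^\top u$ has sub-Gaussian norm at most $C\|u\|$. Apply (5), with $\sigma=1$, to the summands of $W(ru)/r$, of $\{W(u)-W(u')\}/\zeta$, and of $Q(u)$. For all $r>0$, $\zeta\in(0,1)$ and fixed $K$, we obtain

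$$
\mathbb E\sup_{\|u\|\le r}|W(u)|\le Cr,\qquad \mathbb E\sup_{\substack{\|u\|,\|u'\|\le K\\ \|u-u'\|\le\zeta}}|W(u)-W(u')|\le C_K\sqrt\zeta,\tag{6}
$$

$$
\sup_{\|u\|\le K}\big|Q(u)-\mathbb E[\psi(\tilde X^\top u)^2]\big|=O_{\rm p}(\kappa).\tag{7}
$$

### 2.2 Existence and rate of the MLE

Assume A2. Because $M$ is not concave, distant maximizers must be excluded directly.

For a unit vector $w\in\mathbb R^{d+1}$, the variable $\min\{[2|\tilde X^\top w|-1]_+,1\}$ has mean at least $\Phi(-1)$. Hence, by (5), with probability tending to one, every such $w$ satisfies $|\tilde X_i^\top w|\ge1/2$ for at least $cn$ indices. On this event, (4) gives

$$
Q(u)\ge c\min\{\|u\|^2,\|u\|/\kappa\}\qquad\text{for all }u.
$$

Since $|g(t)-t|\le1$, we have $|\psi(t)-t/s|\le2/\delta$, so $|W(u)|\le\|\hat u\|\|u\|+C/\kappa^2$. Also $\mathbb E\|\hat u\|^2=1$. Thus, for a large constant $K_1$, with probability tending to one, $M<0$ on $\{\|u\|\ge K_1/\kappa\}$.

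For $K\le\|u\|\le K_1/\kappa$, we have $Q(u)\ge c\|u\|^2/K_1$. By (6) and Markov's inequality, the probability that $2W$ reaches this bound on the shell $2^jK\le\|u\|\le2^{j+1}K$ is at most $C2^{-j}/K$. Summing over $j\ge0$ and using $M(0)=0$ gives our first result.

**Proposition 1.** *Assume A1 and A2. For each fixed $K>0$, with probability at least $1-C/K-o(1)$, the function $M$ attains its supremum and all of its global maximizers satisfy $\|u\|\le K$.*

### 2.3 The inflation factor

Let $\xi_a(q)$ be the covariance of $\phi(a+G)$ and $\phi(a+G')$, where $G,G'$ are jointly standard normal with correlation $q$. The Hermite expansion gives $\xi_a(q)=\sum_{j\ge1}b_jq^j$ with $b_j\ge0$. Moreover,

$$
\xi_a'(q)=\mathbb E[\phi'(a+G)\phi'(a+G')]=1+2\Phi(-a)+\Pr(G<-a,\,G'<-a).
$$

Therefore $b_1=(1+\Phi(-a))^2$ and $\xi_a'(1)=1+3\Phi(-a)\le4$. The second derivative is the bivariate normal density at $(-a,-a)$, so $\xi_a''=k_a$.

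Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi_a(w^\top w')/d$. This is a spherical spin glass, and we compute $\lim_d\mathbb E\max H$.

We use the zero-temperature Crisanti–Sommers formula of Chen and Sen (2017, Thm. 1); see also Jagannath and Tobasco (2017). In our notation, it states that if $H_m$ is a centered Gaussian process on the sphere with covariance $d^{-1}\sum_{j=2}^mb_j(w^\top w')^j$, then

$$
\lim_d\mathbb E\max_w\{H_m(w)+\sqrt{b_1}\,w_1\}=\inf_z\mathcal P_m(z),
$$

$$
\mathcal P_m(z)=\frac12\Big\{b_1z(0)+\int_0^1\Big[z(q)\sum_{j=2}^mj(j-1)b_jq^{j-2}+\frac1{z(q)}\Big]dq\Big\}.
$$

The infimum is over positive, continuous, nonincreasing and concave functions $z$ on $[0,1]$.

Decompose $H$ into independent parts of degree 1, degrees 2 to $m$, and higher degrees. The first part is $\sqrt{b_1/d}\,Z^\top w$, with $Z\sim N(0,I)$. By rotation invariance, replacing it with $\sqrt{b_1}\,w_1$ changes the expected maximum by $o(1)$.

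Let $\epsilon_m=\sum_{j>m}jb_j$, which tends to zero. The last part has squared increments at most $\epsilon_m\|w-w'\|^2/d$ in expectation. Its expected maximum is thus at most $\sqrt{\epsilon_m}$, by the Sudakov–Fernique inequality. Since $b_1\ge1$ and $z\le z(0)$, we also have $\mathcal P_m\le\mathcal P_\infty\le(1+\epsilon_m)\mathcal P_m$. It follows that $\mathbb E\max H\to\inf\mathcal P_\infty$.

We now evaluate this infimum. The function $k_a$ increases to infinity on $[0,1)$, so $qk_a(q)-\xi_a'(q)$ increases from $-b_1$ to infinity. Thus $q_a$ is well defined. Let $\bar k(q)=k_a(\max\{q,q_a\})$. Then $\bar k\ge k_a$ and $\int_0^1(\bar k-k_a)=b_1$. As $z$ is nonincreasing,

$$
\mathcal P_\infty(z)\ge\frac12\int_0^1(\bar kz+1/z)\ge\int_0^1\sqrt{\bar k}=\mathcal E(a).
$$

The functions $z=\bar k^{-1/2}+\epsilon$ approach equality as $\epsilon\downarrow0$. They are admissible provided that $k_a^{-1/2}$ is concave on $[q_a,1)$. With $x=a^2(1-q)/(1+q)$, differentiation gives

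$$
4(1-q^2)^2\,k_a^{1/2}\,\big(k_a^{-1/2}\big)''=x^2+(4-2q)x-2-q^2.
$$

On $[q_a,1)$, we have $k_a(q)\ge\xi_a'(q_a)/q_a\ge1$, so $1-q^2\le e^{-a^2}/(4\pi^2)$. Hence $x\le a^2(1-q^2)\le1/(4\pi^2e)$, and the right-hand side is negative. We conclude that $\inf\mathcal P_\infty=\mathcal E(a)$.

Next, we bound $\mathcal E(a)$. Jensen's inequality gives $\mathcal E(a)^2<\int_0^1\bar k=\xi_a'(1)$. Monotonicity of $\bar k$ gives $\mathcal E(a)^2\ge2\int_0^1(1-q)\bar k$, while $\xi_a(1)=\int_0^1\bar k-\int_0^1qk_a$. Writing $k^+=[k_a-k_a(q_a)]_+$, we get

$$
\mathcal E(a)^2-\xi_a(1)\ge\int_0^1(1-q)k^++\int_0^1q(k_a-k^+)>0.
$$

The continuous function $a\mapsto\mathbb E\phi(a+G)/\sqrt{\xi_a(1)}$ takes every real value. Choose $a$ where it equals $\tau$, and take $r=\xi_a(1)^{-1/2}$ in (2). This gives

$$
\gamma(\tau)\ge2\mathcal E(a)/\sqrt{\xi_a(1)}-1>1.
$$

In the other direction, $\gamma(\tau)\le\sup_a\mathcal E(a)^2/\xi_a(1)\le\sup_{0<p<1}(1+3p)/(1+p)^2=9/8$. We have proved the following.

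**Proposition 2.** *For every $a\in\mathbb R$, $\mathbb E\max H\to\mathcal E(a)$ as $d\to\infty$, and $\xi_a(1)<\mathcal E(a)^2<\xi_a'(1)$. For every $\tau\in\mathbb R$, $1<\gamma(\tau)\le9/8$.*

### 2.4 Convergence in probability

Suppose that $\tau_n\to\tau\in\mathbb R$. By passing to subsequences, we may take $s$ to be constant. Fix $a\in\mathbb R$ and $r>0$, and put $u(w)=(sra-\tau,\,srw)$ for unit vectors $w\in\mathbb R^d$. By (3),

$$
\psi(sra-\tau+srt)\to r\phi(a+t)-\tau
$$

locally uniformly in $t$, and these functions are bounded by $C(1+|t|)$.

Let $\mathbb A$ be the unit sphere under A2, and its subset $\{\|w\|_\infty\le d^{-1/4}\}$ under A2′. Write $\psi_i(w)=\psi(\tilde X_i^\top u(w))$. Uniformly over $w,w'\in\mathbb A$,

$$
\mathrm{Cov}\big(\psi_i(w),\psi_i(w')\big)=r^2\xi_a(w^\top w')+o(1),\qquad \mathbb E[\psi_i(w)^2]=\mathbb E[(r\phi(a+G)-\tau)^2]+o(1).\tag{8}
$$

Under A2′, this follows from uniform integrability and the bivariate Lindeberg central limit theorem, applied along any sequence for which $w^\top w'$ converges.

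By rotation invariance, $H$ attains its maximum in $\mathbb A$ with probability at least the uniform measure of $\mathbb A$, which tends to one. Both $\max H$ and $\max_{\mathbb A}H$ have variance at most $4/d$. Thus $\mathbb E\max_{\mathbb A}H\to\mathcal E(a)$.

We compare $W$ with $rH$ by Lindeberg's method for a smoothed maximum (cf. Chatterjee, 2005a). A related passage from many constraints to a Gaussian spin glass appears in Dembo et al. (2017). Take a $\zeta$-net $\mathcal N\subset\mathbb A$ with at most $(3/\zeta)^d$ points. Let $V_i(w)=\varepsilon_i\{\psi_i(w)-\mathbb E\psi_i(w)\}$ and, for fixed $B>0$,

$$
\Psi=\frac1{Bd}\log\sum_{w\in\mathcal N}\exp\Big(B\kappa\sum_iV_i(w)\Big).
$$

Since $\sum_i\varepsilon_i=0$, this differs from $\max_{\mathcal N}W(u(w))$ by at most $B^{-1}\log(3/\zeta)$.

Replace the $V_i$, one at a time, by independent centered Gaussian vectors with the same covariances. At step $i$, the part of $\Psi$ that depends on $V_i$ is $J(B\kappa)/(Bd)$, where $J(t)=\log\langle e^{tV_i}\rangle$ and $\langle\cdot\rangle$ is an average over $\mathcal N$ with weights independent of $V_i$.

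We have $J(0)=\mathbb EJ'(0)=0$, and $\mathbb EJ''(0)$ is unchanged by the replacement. By Jensen's inequality,

$$
|J^{(j)}(t)|\le C\langle|V_i|^je^{tV_i}\rangle\langle e^{-tV_i}\rangle\qquad(j=1,3).
$$

The coordinates of $V_i$ and of its replacement are uniformly sub-Gaussian, so the right-hand side has bounded second moment for $|t|\le1$. By Taylor's theorem, the $n$ replacements change $\mathbb E\Psi$ by at most $Cn(B\kappa)^3/(Bd)=CB^2\kappa$. By the Efron–Stein inequality, $\mathrm{Var}\,\Psi\le Cn\kappa^2/d^2=C/d$.

If the expected squared increments of two centered Gaussian vectors of length $N$ differ by at most $\epsilon$, then their expected maxima differ by at most $\sqrt{\epsilon\log N}$ (Chatterjee, 2005b). By (8), this applies on $\mathcal N$ to $rH$ and the Gaussian version of $W$, with $\epsilon=o(1/d)$.

Passing from $\mathcal N$ to $\mathbb A$ costs $O(\sqrt\zeta)$ in expectation, by (6) for $W$ and by Dudley's inequality for $H$. Let $n\to\infty$, then $B\to\infty$, and then $\zeta\to0$. Together with (7) and (8), this gives

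$$
\max_{w\in\mathbb A}M(u(w))\overset{\mathrm p}{\longrightarrow}2r\mathcal E(a)-\mathbb E[(r\phi(a+G)-\tau)^2].
$$

As $(a,r)$ is arbitrary, $\Lambda_n/d\ge\gamma(\tau)-o_{\rm p}(1)$.

Under A2, the ball $\{\|u\|\le K\}$ lies within distance $\zeta$ of finitely many spheres $\{u(w):\|w\|=1\}$, whose parameters $(a,r)$ do not depend on $n$. The map $u\mapsto\mathbb E[\psi(\tilde X^\top u)^2]$ is uniformly Lipschitz on bounded sets. Hence (6), (7) and Proposition 1 give the matching upper bound.

Lastly, assume A2 and $|\tau_n|\to\infty$. Then

$$
\sigma_n=\kappa+\sup_{\|u\|\le K}\|\omega(\tilde X^\top u)\|_{L^2}\to0.
$$

Applying (5) to $W_\omega$ with $\sigma=\sigma_n$, and using (7), we find

$$
\sup_{\|u\|\le K}\big|M(u)-\|\hat u\|^2+\|u-\hat u\|^2\big|=O_{\rm p}(\sqrt{\sigma_n}).\tag{9}
$$

Here $S_n=d\|\hat u\|^2$ is exactly $\chi^2_d$ distributed. Collecting these conclusions gives our main result.

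**Proposition 3.** *Assume A1 and A2. If $\tau_n\to\tau\in\mathbb R$, then $\Lambda_n/d\overset{\mathrm p}{\to}\gamma(\tau)$. If $|\tau_n|\to\infty$, then $\Lambda_n/d\overset{\mathrm p}{\to}1$. Under A1 and A2′, if $\tau_n\to\tau\in\mathbb R$, then $\Lambda_n/d\ge\gamma(\tau)-o_{\rm p}(1)$.*

### 2.5 Asymptotic distribution

The level of the test depends on $\Lambda_n$ at the scale $\sqrt d$, so the case $|\tau_n|\to\infty$ needs a finer analysis. Assume A2, $|\tau_n|\to\infty$, and $d=O(n^b)$ for some $b<2/3$. Define $\rho$, $\eta$ and $T$ by

$$
\rho=\Phi(-|\tau_n|),\qquad \eta^2=\rho+d^{-1/2}=\Phi(-T).
$$

Then $\kappa=O(\eta^{1+c})$, $n^{-1/2}=o(\eta^2)$, $T\to\infty$ and $T^2=O(\log(1/\eta))$. Also, $\omega$ vanishes on $[-T,T]$. We will compute $\sup M$ to within $o_{\rm p}(\eta^2)$.

*Localization.* Fix $K\ge2$. Normal tail bounds give $\sigma_n=O(\eta^{c})$, with $c$ depending on $K$. By (9), there is $\nu\in(0,1/2)$ such that, with probability tending to one, all maximizers of $M$ on $\{\|u\|\le K\}$ lie within $\eta^\nu$ of $\hat u$. Put $\zeta=\eta^{\nu/2}$ and

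$$
\mathbb U=\{(u_0,u_1)\in\mathbb R\times\mathbb R^d:\ |u_0|\le2\zeta^2,\ |\|u_1\|-1|\le2\zeta^2\}.
$$

With probability tending to one, $\mathbb U$ contains the ball of radius $\zeta^2$ about $\hat u$.

Let $\mathbb I$ be the set of real $t$ that have a kink of $\omega$ within distance $\zeta(2+|t|)$. Let $\mathbb O=\{t:|t|+\zeta(2+|t|)\ge T\}$. Uniformly over $u\in\mathbb U$,

$$
\Pr(\tilde X^\top u\in\mathbb O)\le C\eta^2,\qquad \Pr(\tilde X^\top u\in\mathbb I)\le C\zeta T^2\eta^2.\tag{10}
$$

The first bound holds because $\mathbb O\subset\{|t|\ge(1-2\zeta)T\}$ and $\zeta T^2\to0$. For the second, a kink at $x$ contributes an interval of length at most $4\zeta|x|$, on which the density is at most $C\exp\{-(1-3\zeta)^2x^2/2\}$. The product of these bounds decreases in $|x|\ge T$.

*Expansion about $\hat u$.* Let $\dot\omega(t)=\{\omega(t+\zeta)-\omega(t-\zeta)\}/(2\zeta)$. This function is bounded by 1 and is $\zeta^{-1}$-Lipschitz. For $u\in\mathbb U$ and $\|h\|\le\zeta^2$, write $t=\tilde X^\top u$ and $\Delta=\tilde X^\top h$.

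The remainder $\omega(t+\Delta)-\omega(t)-\dot\omega(t)\Delta$ is at most $2|\Delta|$ in absolute value. It vanishes unless $t\in\mathbb I$ or $|\Delta|>\zeta$, and the latter event has probability at most $2e^{-c/\zeta^2}$. By (10) and Hölder's inequality, its $L^2$ norm is at most $C\|h\|\eta^{1+\nu/8}$.

Multiply the remainder by $\varepsilon_i/(\|h\|+\eta)$, and apply (5) with index $(u,h)$, $\sigma=\eta^{1+\nu/8}$ and $A=1/\eta$. The means cancel because $\sum_i\varepsilon_i=0$. Uniformly in $(u,h)$, we obtain

$$
W_\omega(u+h)-W_\omega(u)=h^\top\Gamma(u)+o_{\rm p}(\eta)(\|h\|+\eta),\qquad \Gamma(u)=\frac1{\sqrt{nd}}\sum_i\varepsilon_i\dot\omega(\tilde X_i^\top u)\tilde X_i.
$$

The same normalization, with $\sigma=1$, shows that $Q(u+h)-Q(u)$ differs from its mean by $O_{\rm p}(\kappa\log^2\eta)(\|h\|+\eta)=o_{\rm p}(\eta)(\|h\|+\eta)$, uniformly.

To treat this mean, put $\Xi(t)=D(\psi(t))-t^2$. By (4), almost everywhere,

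$$
|\Xi'(t)|\le C\kappa t^2+C|t|\,\mathbf 1\{|t|\ge T\}.\tag{11}
$$

By (10) and Hölder's inequality, $\mathbb EQ(u)-\|u\|^2=\mathbb E\,\Xi(\tilde X^\top u)$ therefore has slope $O(\kappa+\eta^{3/2})=o(\eta)$ along segments in $\mathbb U$. Altogether, uniformly over $\|h\|\le\zeta^2$,

$$
M(\hat u+h)=M(\hat u)+2h^\top\Gamma(\hat u)-\|h\|^2+o_{\rm p}(\eta)(\|h\|+\eta).\tag{12}
$$

*The value at $\hat u$.* Write $\hat u=(0,R\hat w)$ with $\|\hat w\|=1$, so that $R^2=S_n/d=1+O_{\rm p}(d^{-1/2})$. Let $P=I-\varepsilon\varepsilon^\top/n$. The $n\times d$ design matrix satisfies $\mathbf X=\kappa R\,\varepsilon\hat w^\top+P\mathbf X$, and $P\mathbf X$ is independent of $\hat u$.

In an orthonormal basis that begins with $\hat w$, we may thus represent the columns of $\mathbf X$ as

$$
\kappa R\varepsilon+PZ_1,\quad PZ_2,\quad\dots,\quad PZ_d,
$$

where the $Z_j$ are IID $N(0,I_n)$ and independent of $R$. Denote the entries of $Z_1$ by $G_i$. Then

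$$
t_i:=\tilde X_i^\top\hat u=RG_i+\kappa\mu\varepsilon_i,\qquad \mu=R^2-R\,\varepsilon^\top Z_1/\sqrt{nd}=1+O_{\rm p}(d^{-1/2}).
$$

Uniformly in $i$, both $|t_i-G_i|$ and $|RG_i-G_i|$ are $O_{\rm p}(\eta^2+\kappa)(1+|G_i|)$. We may work on the event that they are at most $\zeta(1+|G_i|)$. If $G_i\notin\mathbb I$, then $\omega$ is affine on an interval that contains $G_i$, $RG_i\pm\zeta$ and $t_i\pm\zeta$. If $G_i\notin\mathbb O$, that interval lies in $(-T,T)$. Consequently,

$$
W_\omega(\hat u)=\frac1{\sqrt{nd}}\sum_i\varepsilon_i\omega(RG_i)+\frac\mu n\sum_i\varepsilon_i^2\omega'(G_i)+O_{\rm p}\big(\Pr(G\in\mathbb I)\big).
$$

Given $R$, the first term has mean zero and variance $o_{\rm p}(1/d)$. The second is $\mu\{\mathbb E\omega'(G)+O_{\rm p}(n^{-1/2})\}$, and $|\mathbb E\omega'(G)|\le2\eta^2$. Hence

$$
W_\omega(\hat u)=\mathbb E\omega'(G)+o_{\rm p}(\eta^2).
$$

Next, $n^{-1}\sum_it_i^2=R^2(\|PZ_1\|^2/n+\kappa^2R^2)=R^2+o_{\rm p}(\eta^2)$. By (10) and (11),

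$$
\frac1n\sum_i\Xi(t_i)=\mathbb E\,\Xi(G)+O_{\rm p}\big(n^{-1/2}+(\eta^2+\kappa)(\kappa+\eta^{3/2})\big).
$$

Expand $D$ to third order, and use $\mathbb EG^3=0$ and $\mathbb E[G\omega(G)]=\mathbb E\omega'(G)$. This gives

$$
\mathbb E\,\Xi(G)=2\mathbb E\omega'(G)+\mathbb E[\omega(G)^2]+O(\kappa\eta^{3/2}+\kappa^2).
$$

Here $\mathbb E[\omega(G)^2]\le\mathbb E[|G|-T]_+^2=o(\eta^2)$. Thus $Q(\hat u)=R^2+2\mathbb E\omega'(G)+o_{\rm p}(\eta^2)$. The terms in $\mathbb E\omega'(G)$ cancel, leaving

$$
M(\hat u)=2R^2+2W_\omega(\hat u)-Q(\hat u)=R^2+o_{\rm p}(\eta^2).\tag{13}
$$

*The slope at $\hat u$.* Let $v$ have entries $v_i=\varepsilon_i\dot\omega(t_i)$. This vector is independent of $Z_2,\dots,Z_d$. The last $d-1$ coordinates of $\Gamma(\hat u)$ are $v^\top PZ_j/\sqrt{nd}$, so their squares sum to $(1+o_{\rm p}(1))\|Pv\|^2/n$.

We have $v_i=\varepsilon_i\omega'(G_i)$ unless $G_i\in\mathbb I$, and $\varepsilon^\top v/n=O_{\rm p}(\eta^2)$. Using (3) and $\Phi(-t_*)=O(\kappa^2)$, we get

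$$
\|Pv\|^2/n=\mathbb E[\omega'(G)^2]+o_{\rm p}(\eta^2)=\rho/s^2+o_{\rm p}(\eta^2).
$$

The other two coordinates are $(nd)^{-1/2}\sum_i\varepsilon_i\dot\omega(t_i)(t_i/R)^j$, for $j=0,1$. Replacing $t_i$ with $RG_i$ changes them by

$$
O_{\rm p}\Big(\frac1{n\zeta}\sum_i(1+|G_i|)\mathbf 1\{G_i\in\mathbb O\}\Big)=O_{\rm p}(\eta^{3/2}/\zeta)=o_{\rm p}(\eta).
$$

After this replacement, they have mean zero and variance $O(1/d)$, given $R$. Therefore

$$
\|\Gamma(\hat u)\|^2=\rho/s^2+o_{\rm p}(\eta^2).
$$

In particular, $\|\Gamma(\hat u)\|=O_{\rm p}(\eta)=o_{\rm p}(\zeta^2)$. The maximum of (12) over $\|h\|\le\zeta^2$ is thus $M(\hat u)+\|\Gamma(\hat u)\|^2+o_{\rm p}(\eta^2)$. We combine this with (13), and let $K\to\infty$ in Proposition 1.

**Proposition 4.** *Assume A1, A2, $|\tau_n|\to\infty$, and $d=O(n^b)$ for some $b<2/3$. Then, with $S_n\sim\chi^2_d$,*

$$
\Lambda_n=S_n+\frac{d\,\Phi(-|\tau_n|)}{s^2}+o_{\rm p}\big(d\,\Phi(-|\tau_n|)+\sqrt d\big).
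$$

## 3 Applications

### 3.1 The level of the test

Fix a nominal level $\Phi(-z_0)$. The corresponding $\chi^2_d$ critical value is $d+z_0\sqrt{2d}+o(\sqrt d)$. Let $m_n=\sqrt d\,\Phi(-|\tau_n|)/s^2$.

Along a subsequence on which $\tau_n$ converges in $\mathbb R$, we have $m_n\to\infty$, and the rejection probability tends to one by Propositions 2 and 3. Along a subsequence on which $|\tau_n|\to\infty$, Proposition 4 gives

$$
\frac{\Lambda_n-d}{\sqrt{2d}}=\frac{S_n-d}{\sqrt{2d}}+\frac{m_n}{\sqrt2}+o_{\rm p}(1+m_n).
$$

Since $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$, we have $m_n\to0$ exactly when $\tau_n^2-\log d+\log\log d\to\infty$. This proves the following criterion.

**Proposition 5.** *Assume A1.*

*(a) Under A2 or A2′, if $\tau_n$ is bounded, then the $\chi^2_d$ test rejects with probability tending to one.*

*(b) Under A2, if $d=O(n^b)$ for some $b<2/3$, then the rejection probability is $\Phi(m_n/\sqrt2-z_0)+o(1)$. It converges to the nominal level if and only if $\tau_n^2-\log d+\log\log d\to\infty$.*

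These conditional statements also cover data drawn from (1) at $\theta_0=(\pm1,0)$, because then $\tau_n=O_{\rm p}(d^{-1/2})$. In that case, for normal covariates with $d\to\infty$ and $d/n\to0$,

$$
\Lambda_n/d\overset{\mathrm p}{\longrightarrow}\gamma(0)=\sup_a\frac{\mathcal E(a)^2}{\mathbb E[\phi(a+G)^2]}.
$$

Numerically, $\gamma(0)\approx1.07$, attained near $a=0.28$. No proof relies on this value.

Part (a) also has a consequence for fixed dimension. At $\theta_0=(\pm1,0)$, under A2 or A2′,

$$
\lim_{d\to\infty}\liminf_{n\to\infty}\Pr(\text{reject})=1.
$$

Otherwise, we could choose $d_j\to\infty$ and $n_j\ge jd_j$ that contradict (a). This covers standardized uniform covariates, so a compact covariate space does not prevent the failure.

### 3.2 Comparison with logistic regression

Nguyen and Fryer (2020, Sec. 4.1) compare (1) with logistic regression through their maximized log-likelihoods. Both models have $d+1$ parameters, so this is also the comparison made by the Akaike and Bayesian information criteria.

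Let $\Lambda_n^{\rm L}$ be the logistic likelihood ratio statistic. The two models have the same maximum under $\beta=0$, so their maximized log-likelihoods differ by $(\Lambda_n-\Lambda_n^{\rm L})/2$.

Logistic regression corresponds to $g(t)=t$. Sections 2.1, 2.2 and 2.5, together with (9), apply to it with $s=1$, $\omega=0$ and $\rho=0$. They give $\Lambda_n^{\rm L}/d\overset{\mathrm p}{\to}1$. When $d=O(n^b)$ with $b<2/3$, they also give $\Lambda_n^{\rm L}=S_n+o_{\rm p}(\sqrt d)$. Propositions 3 and 4 then yield the next result.

**Proposition 6.** *Assume A1 and A2. If $\tau_n\to\tau\in\mathbb R$, then the maximized log-likelihood of (1) exceeds that of logistic regression by $\{\gamma(\tau)-1+o_{\rm p}(1)\}d/2$. If $d=O(n^b)$ with $b<2/3$ and $m_n\to\infty$, then it is the larger of the two with probability tending to one.*

Near the critical class proportions, such a comparison therefore favors (1) even when the covariates carry no information.

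## 4 Concluding remarks

*Remark 1.* The expression for $\mathcal E(a)$ has the full replica symmetry breaking form of Chen and Sen (2017, Prop. 2). That result requires rapidly decaying $b_j$ and concavity of $(\xi'')^{-1/2}$ on all of $(0,1]$. Here, the kink makes $\xi_a''(1)$ infinite, and we proved concavity only on $[q_a,1)$, where it is needed.

The replica symmetric expression (their Prop. 1) is $\sqrt{\xi_a'(1)}$. By Proposition 2, it is strictly too large for every $a$.

*Remark 2.* The correction in Proposition 4 has a simple reading. Under the null hypothesis, the fitted log-odds spread about $\lambda_n$ with standard deviation close to $\delta$, so a fraction of about $\Phi(-|\tau_n|)$ of them lie beyond the kink. By (13), this has no leading effect on the likelihood at the linear estimate $\hat u$. It does create a slope there, and following that slope produces the excess.

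*Remark 3.* Under A2′, we proved only a lower bound. An upper bound would have to control sparse directions $w$, for which $w^\top X$ need not be close to normal. We have also not treated Wald tests, or the expansion of Proposition 4 when $d$ is of order $n^{2/3}$ or larger.
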